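# How Large Can the Weights Be? Sharp Bounds for Neural Network Policies in Risk–Reward Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the statistical error of neural feedback policies depends on the size of their weights. The setting is the finite-horizon risk–reward problem of Chen and Dang, with bounded scalar state, bounded noise and sigmoid networks of fixed architecture. Suppose that the $k$-th derivatives of the dynamics grow at most like $D_k$, and put $\Lambda(B)=\min_k k^{-1}\log(BD_k)$. For Lipschitz criteria, a large number $K$ of training scenarios and weights bounded by $B\ge K$, the worst-case estimation error has exact order $\min\{1,\sqrt{\Lambda(B)/K}\}$. So do the worst-case overvaluation and regret of empirical maximizers. The function $\Lambda(B)$ grows like $(\log B)/\ell$ for $C^\ell$ dynamics and like $\log\log B$ for analytic dynamics. The lower bounds need only two periods, two assets and two hidden units per network.

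We also find which weight bounds $B_K$ give a uniform law of large numbers for every problem in a smoothness class. The exact condition is $B_K=O(1)$ for continuous dynamics, $\log B_K=o(K)$ for $C^\ell$, $\log B_K=O(K)$ for $C^\infty$, and $\log\log B_K=o(K)$ for Gevrey order greater than one. Quasianalytic classes need no bound. In particular, the uniform law asserted by Chen and Dang for unrestricted weights is false: an arbitrarily small smooth fee in a two-period version of their decumulation model makes the empirical optimum inconsistent.

**Keywords.** neural networks, stochastic control, overlearning, lower bounds, Denjoy–Carleman classes

**MSC2020.** 93E20, 68T07, 90C15, 26E10

## 1 Introduction

A common way to solve a stochastic control problem is to write the policy as a neural network (NN) and maximize its average performance over simulated scenarios [2, 7]. Chen and Dang [3] analyze this method for constrained risk–reward problems whose optimal policies may be discontinuous. A sigmoid network of fixed size approaches a threshold rule only as its weights diverge, and their optimization ranges over all weights. They assert that, for continuous dynamics and a fixed architecture, the empirical objective converges uniformly over this unbounded set [3, Lemma 4.6].

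Several earlier results bear on this assertion. Reppen and Soner [18] show that networks of growing size learn to anticipate a fixed training set, and they give Rademacher bounds for compact parameter sets. Statistical bounds for random-feature policies appear in [8]. Ng and Jordan [16] show that an irregular simulator can destroy uniform convergence even for constant policies. They also prove a sample bound that is polynomial in the logarithm of a Lipschitz constant. Bartlett and Tewari [1] instead bound the computation in the policy, dynamics and rewards, and show that finite combinatorial dimension alone is insufficient. Weight bounds are unnecessary when the whole computation is definable in an o-minimal structure [12, 15, 17]. In regression, the logarithm of the parameter radius can be traded against network size [14].

These results leave open how much a large weight costs in a control problem, and how that cost depends on the dynamics. We answer both questions for a fixed horizon and architecture, with bounded state and noise.

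- **The exact rate.** For Lipschitz criteria, large $K$ and $B\ge K$, the worst-case error has order $\min\{1,\sqrt{\Lambda(B)/K}\}$ (Theorems 4.3 and 5.6). The constants do not depend on the sequence $(D_k)$. For $C^1$ dynamics the upper bound is the usual covering bound. For smoother dynamics it improves that bound, down to $\sqrt{\log\log B/K}$. We know of no earlier matching lower bound in terms of the weights.

- **A counterexample.** A two-period problem satisfying all assumptions of [3] has optimal value $1.1025$. For every depth and every width at least two, its empirical optimum is eventually above $1.15$. Every near-maximizer eventually has true value below $1.06$ (Theorem 5.7). Thus Lemma 4.6 and Theorem 4.7 of [3] are false as stated. Their main Theorem 4.8 lists that lemma as a hypothesis, and its conclusion does not follow from their standing assumptions alone. Their approximation result, Theorem 4.5, is unaffected.

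- **The exact repair.** Weight bounds $B_K$ give a uniform law throughout a smoothness class if and only if the class is quasianalytic or $\Lambda(B_K)=o(K)$ (Theorem 5.8).

The lower bounds exploit the two-step policy of [3]. The first withdrawal writes a bit string into the low-order digits of wealth. The risk-free asset preserves those digits, a tiny fee selects one of the bits, and a steep neuron reads it.

Some ingredients are classical. Coding sign patterns with oscillating functions is familiar from [20], and cellwise majority votes from statistical lower bounds such as [4]. Piecewise Taylor approximation is used as in [11, 25]. The sufficiency of quasianalyticity is an application of o-minimality [19, 21].

## 2 Problem formulation

### 2.1 Controlled recursion and objective

Decisions are made at times $m=0,\dots,M$. The random input is $Y=(Y_1,\dots,Y_M)$, with each $Y_m$ in a compact box $\mathcal Y\subset\mathbb R^{d_a}$. From a given $W_0^-=w_0$, a feedback policy $\mathcal P=(q,p)$ generates
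$$
\begin{aligned}
q_m&=q(m,W_m^-), & W_m^+&=U_{q,m}(W_m^-,q_m), && m\le M,\\
p_m&=p(m,W_m^+), & W_{m+1}^-&=U_{p,m}(W_m^+,p_m,Y_{m+1}), && m<M .
\end{aligned}
$$
The policy is admissible if it is Borel, $p$ takes values in the probability simplex, and
$$
0\le q(m,w)-q_{\min}\le \operatorname{range}(w):=\max\{\min(q_{\max},w)-q_{\min},\,0\}.
$$
Let $S$ be the vector of all states and actions. The objective and its optimal value are
$$
V(\xi,\mathcal P)=\mathbb E\,\mathcal H\big(\xi,S,\mathbb E\Psi(S)\big),\qquad V^*=\sup_{\xi\in\Xi,\ \mathcal P}V(\xi,\mathcal P).
$$
Here $\xi$ is the auxiliary variable of a risk measure such as Conditional Value-at-Risk (CVaR), and $\Psi$ allows dependence on moments.

**Assumption 2.1.** Every problem in this paper has the following properties.

1. A compact interval $\mathcal W$ contains all states, for every admissible policy and every path in the support of $Y$.
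2. The update maps are continuous on the open unit neighbourhoods, in the maximum norm, of $\mathcal W\times[q_{\min},q_{\max}]$ and $\mathcal W\times[0,1]^{d_a}\times\mathcal Y$.
3. $\Xi$ is a compact interval. The map $\Psi$ is continuous from the box $\mathcal Z$ in which $S$ ranges to a compact box $\bar{\mathcal Z}$. The criterion $\mathcal H$ is continuous on $\Xi\times\mathcal Z\times\bar{\mathcal Z}$.

### 2.2 Smoothness classes

A *regularity sequence* $\mathbf D$ has the form
$$
D_0=1,\qquad D_k=k!\,\rho_1\cdots\rho_k,\qquad 1=\rho_1\le\rho_2\le\dots\le\infty .
$$
It is *quasianalytic* if $\sum_k1/(k\rho_k)=\infty$. Put
$$
\|f\|_{\mathbf D,h}=\sup_{x,\alpha}\frac{|\partial^\alpha f(x)|}{h^{|\alpha|}D_{|\alpha|}},
$$
where only derivatives with $D_{|\alpha|}<\infty$ are considered, and these must exist and be continuous.

A problem is *of class* $\mathbf D$ if, for some $h\ge1$, all its update maps satisfy $\|U\|_{\mathbf D,h}\le h$. It is *$(\mathbf D,h)$-regular* if, in addition, $\mathcal H$ and $\Psi$ are $h$-Lipschitz and $|\mathcal H|\le h$.

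Define
$$
\Lambda(B)=\min_{k\ge1}\frac{\log(BD_k)}{k}\quad(1\le B<\infty),\qquad \Lambda(\infty)=\infty .
$$
Thus $e^{\Lambda(B)}$ is the largest frequency at which a wave of amplitude $1/B$ obeys the derivative bounds $D_k$. Since $D_1=1$ and $D_k\ge(k/e)^k$,
$$
\log\log B\le\Lambda(B)\le\log B,\qquad\text{and every minimizing }k\text{ satisfies }k\le e^{\Lambda(B)+1}. \tag{2.1}
$$

The main examples are as follows.

| Class | $\rho_k$ | $\Lambda(B)$ as $B\to\infty$ |
|---|---|---|
| $C^\ell$, $\ell\ge1$ | $1$ for $k\le\ell$, then $\infty$ | $(\log B)/\ell+O(1)$ |
| Gevrey of order $s>1$ | $k^{s-1}$ | $s\log\log B+O(1)$ |
| analytic | $1$ | $\log\log B+O(1)$ |

Of these, only the last is quasianalytic.

## 3 A neural network approach

### 3.1 Policies and empirical objective

As in [3], we use two fully connected networks $z$ and $\tilde p$ with input $(m,w)$. Each has $L$ hidden layers of width $\nu$, activation $\sigma(x)=1/(1+e^{-x})$, and an affine output layer. The policy is
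$$
q(m,w)=q_{\min}+\operatorname{range}(w)\,\sigma(z(m,w)),\qquad p(m,w)=\operatorname{softmax}(\tilde p(m,w)).
$$
Let $\Theta\in\mathbb R^\vartheta$ collect all weights and biases, and let $|\Theta|$ be its maximum norm.

Write $\mathbb P_K$ for the average over $K$ independent copies of $Y$. The empirical objective is
$$
\widehat V_K(\xi,\Theta)=\mathbb P_K\,\mathcal H\big(\xi,S(\Theta,\cdot),\mathbb P_K\Psi(S(\Theta,\cdot))\big).
$$
For $B\le\infty$, with suprema over $\xi\in\Xi$ and $|\Theta|\le B$, set
$$
V_B=\sup V(\xi,\Theta),\qquad \widehat V_{K,B}=\sup\widehat V_K(\xi,\Theta),\qquad \mathcal E_{K,B}=\sup|\widehat V_K(\xi,\Theta)-V(\xi,\Theta)| .
$$
The case treated in [3] is $B=\infty$.

An *$\varepsilon$-maximizer* is a pair with $|\Theta|\le B$ and $\widehat V_K(\xi,\Theta)\ge\widehat V_{K,B}-\varepsilon$. Its *regret* is $V_B-V(\xi,\Theta)$. The estimation error $\mathcal E_{K,B}$ controls both overvaluation and regret:
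$$
\widehat V_{K,B}-V^*\le\mathcal E_{K,B},\qquad V_B-V(\xi,\Theta)\le2\mathcal E_{K,B}+\varepsilon . \tag{3.1}
$$

Constants denoted by $C$ depend only on $M$, $L$, $\nu$, $h$ and the boxes in Assumption 2.1. They never depend on $\mathbf D$, $K$ or $B$. We abbreviate
$$
r_{K,B}=\min\{1,\sqrt{\Lambda(B)/K}\}.
$$

### 3.2 Preliminaries

We use three groups of published results. The pseudo-dimension of a function class is the VC dimension of its subgraphs.

**(F1)** Any $N\ge\vartheta$ real polynomials of degree at most $\Delta$ in $\vartheta$ variables realize at most $(8e\Delta N/\vartheta)^\vartheta$ sign vectors in $\{-1,0,1\}^N$ [6, 23].

**(F2)** A uniformly bounded class of pseudo-dimension at most $v\ge1$ has $L^2(Q)$ covering numbers at most $(C/\varepsilon)^{Cv}$, for every probability measure $Q$ and $\varepsilon\le1$. A uniformly bounded countable class with such covering numbers satisfies $\mathbb E\sup_f|\mathbb P_Kf-\mathbb Ef|\le C\sqrt{v/K}$ [22, Theorems 2.6.7 and 2.14.1].

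**(F3)** The real field with $\exp$ is o-minimal [24]. For quasianalytic $\mathbf D$, it remains so after adjoining the restrictions to compact boxes of all functions with $\|f\|_{\mathbf D,h}<\infty$ on a neighbourhood, for some $h$ [19, 21]. In an o-minimal structure, a definable family of functions has finite pseudo-dimension [13]. The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components [5].

## 4 Convergence analysis

We replace the controlled recursion by a piecewise polynomial one and count its sign patterns.

**Lemma 4.1.** *Suppose that $\mathcal H$ and $\Psi$ are $h$-Lipschitz and $|\mathcal H|\le h$. Suppose that, for $|\Theta|\le B$, measurable maps $\tilde S(\Theta,\cdot)$ with values in $\mathcal Z$ are uniformly within $\varepsilon$ of $S(\Theta,\cdot)$ on the support of $Y$. If each coordinate family of $\tilde S$ has pseudo-dimension at most $v\ge1$, then*
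$$
\mathbb E\,\mathcal E_{K,B}\le C\big(\varepsilon+\sqrt{v/K}\big).
$$

*Proof.* Comparing the empirical moment vector with the true one gives
$$
\mathcal E_{K,B}\le\sup_{\xi,\bar s,\Theta}\big|(\mathbb P_K-\mathbb E)\mathcal H(\xi,S,\bar s)\big|+h\sup_\Theta\big|(\mathbb P_K-\mathbb E)\Psi(S)\big|. \tag{4.1}
$$
By continuity, the suprema may be restricted to countable dense sets. Replacing $S$ by $\tilde S$ costs at most $C\varepsilon$. Combine covers of the coordinate families with a grid for $(\xi,\bar s)$. By the Lipschitz bounds, the resulting classes have covering numbers of the form in (F2), which gives the claim. ∎

**Lemma 4.2.** *For a $(\mathbf D,h)$-regular problem and $16\le B<\infty$, the hypotheses of Lemma 4.1 hold with $\varepsilon\le C/B$ and $v\le C\Lambda(B)$.*

*Proof.* Write $\Lambda=\Lambda(B)$, which is at least $1$, and let $k$ attain the minimum defining it. Fix a path $y$.

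*Step 1: the computation.* Subtract the largest logit before evaluating the softmax. Then $S(\Theta,y)$ is computed by a fixed number $\Gamma$ of gates of three kinds:

- affine neurons, with bounded inputs and with coefficients taken from $\Theta$;
- sums, differences, maxima, minima, and products of bounded quantities;
- smooth gates, namely $\sigma$ on $\mathbb R$, $\exp$ on $(-\infty,0]$, $1/x$ on $[1,d_a]$, and the update maps with $y$ frozen.

Include gates that clip every argument to its stated range and the output to $\mathcal Z$. These do not change the exact computation. Every gate is then $CB$-Lipschitz in its arguments.

*Step 2: approximation.* The derivatives of order $k$ of each smooth gate are bounded by $C^{k+1}D_k$. For the elementary gates this follows from Cauchy's estimates and $D_k\ge k!$. On a cube of side $1/N$, the Taylor polynomial of degree $k-1$ therefore has error at most $CD_k(C_1/N)^k$. With $N=\lceil C_1e^{(\Gamma+1)\Lambda}\rceil$, this is at most
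$$
CD_k(BD_k)^{-\Gamma-1}\le CB^{-\Gamma-1}.
$$
Replace each smooth gate by these Taylor polynomials on a grid. For $\sigma$ and $\exp$, use the grid on $|x|\le(\Gamma+1)\log B$ and the limiting constants outside it. Call the resulting output $\tilde S$.

Each gate multiplies the existing error by at most $CB$ and adds at most $CB^{-\Gamma-1}$. Hence $|\tilde S-S|\le C/B$.

*Step 3: counting.* By (2.1), both $k$ and $\log B$ are at most $e^{\Lambda+1}$. So every modified gate has at most $e^{C\Lambda}$ polynomial pieces, each of degree at most $e^{C\Lambda}$.

Once a piece has been selected at every gate, all intermediate values are polynomials in $\Theta$ of degree at most $e^{C\Lambda}$. There are at most $e^{C\Lambda}$ such selections. The pieces are selected by comparing intermediate values with constants or with each other. Thus, for fixed $(y,u)$, the sign of $\tilde S_i(\Theta,y)-u$ is determined by the signs of at most $e^{C\Lambda}$ polynomials of degree at most $e^{C\Lambda}$.

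If $v$ pairs $(y,u)$ are shattered, (F1) gives $2^v\le(Cve^{C\Lambda})^\vartheta$. It follows that $v\le C\Lambda$. ∎

**Theorem 4.3 (Upper bound).** *Every $(\mathbf D,h)$-regular problem satisfies*
$$
\mathbb E\,\mathcal E_{K,B}\le C\,r_{K,B}\qquad(16\le K\le B\le\infty).
$$

*Proof.* For finite $B$, apply Lemmas 4.1 and 4.2 and note that $1/B\le\sqrt{\Lambda(B)/K}$. In all cases $\mathcal E_{K,B}\le2h$. ∎

**Theorem 4.4.** *Consider a problem of class $\mathbf D$, any architecture, and bounds $B_K\le\infty$. If $\Lambda(B_K)=o(K)$ or $\mathbf D$ is quasianalytic, then $\mathbb E\,\mathcal E_{K,B_K}\to0$.*

*Proof.* Approximating $\mathcal H$ and $\Psi$ uniformly by Lipschitz maps changes $V$ and $\widehat V_K$ by a uniformly small amount. We may therefore assume that they are Lipschitz.

In the first case, apply Theorem 4.3 with $B=\max\{B_K,K\}$. By (2.1), we still have $\Lambda(B)=o(K)$.

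In the second case, the clipped computation of $S$ is definable jointly in $(\Theta,y)$ in the structure of (F3). Lemma 4.1 then applies with $B=\infty$, $\varepsilon=0$ and some finite $v$. ∎

## 5 Lower bounds in a decumulation problem

### 5.1 The problem

Take $M=d_a=2$, $w_0=1$, $\mathcal Y=[0,2]^2$ and $\mathcal W=[q_{\min},q_{\max}]=\Xi=[0,3]$. The gross returns are $Y_m=(R_m,1)$. Here $R_1,R_2$ are independent and uniform on $[\mu-\frac12,\mu+\frac12]$, with $1<\mu\le1.05$. The updates are
$$
U_{q,m}(w,q)=w-q,\qquad U_{p,m}(w,p,y)=w\langle p,y\rangle-\mathbf 1_{\{m=0\}}\,\eta(w,y_1).
$$
The *fee* $\eta$ is a continuous function on $(-1,4)\times\mathbb R$ such that
$$
0\le\eta(w,y)\le\min\{w/2,\,1-w\}\qquad(0\le w\le1). \tag{5.1}
$$
The criterion is total withdrawals plus the $5\%$ CVaR of terminal wealth:
$$
\mathcal H=q_0+q_1+q_2+\xi+20\min\{W_2^+-\xi,0\}.
$$
We call this a *decumulation problem*. For $\eta=0$, its dynamics and criterion are those of [3, Section 5]. All states lie in $[0,3]$. If $\|\eta\|_{\mathbf D,2}\le1$, the problem is $(\mathbf D,100)$-regular.

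Let $x_m$ be the amount invested in the risky asset at time $m$. Thus $x_0\in[0,1]$ is deterministic, and $x_1$ depends only on $R_1$.

**Lemma 5.1.** *Every decumulation problem has $V^*=\mu^2$ and satisfies Assumption 2.1 of [3]. For every admissible policy and every $\xi$,*
$$
\mathcal H\le\mu+\mu(\mu-1)x_0+\mu x_0(R_1-\mu)+x_1(R_2-\mu). \tag{5.2}
$$
*In particular, $V(\xi,\mathcal P)\le\mu+\mu(\mu-1)x_0$.*

*Proof.* Put
$$
T=q_0+q_1+W_2^-=1+x_0(R_1-1)-\eta(W_0^+,R_1)+x_1(R_2-1). \tag{5.3}
$$
The CVaR term never exceeds $W_2^+$, so $\mathcal H\le T$. At $\xi=0$ we have $\mathcal H=T-W_2^+$.

Since $\eta\ge0$, we have $x_1\le W_1^-\le1+x_0(R_1-1)$. Write $R_2-1=(\mu-1)+(R_2-\mu)$ in (5.3) to obtain (5.2). Its last two terms have mean zero.

Now hold only the risky asset, withdraw nothing before time $2$, withdraw everything at time $2$, and take $\xi=0$. No fee is paid, because $\eta(1,\cdot)=0$, and the value is $\mu^2$. This optimal policy is continuous in wealth, which gives conditions (R3) and (R4) of [3]. The remaining conditions are boundedness and continuity, and they hold after interpolating the update maps linearly in time. ∎

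### 5.2 Policies that take risk in the first period

**Lemma 5.2.** *Suppose that $|\partial_y\eta|\le\delta$, and let $u>0$. Outside an event of probability at most $Ce^{-Ku^2/C}$, every $\xi$ and every $\Theta\in\mathbb R^\vartheta$ with $x_0\ge\delta$ satisfy $\widehat V_K(\xi,\Theta)\le\mu^2+u$.*

*Proof.* Write $x_1=F_\Theta(W_1^-)$. The smooth functions $F_\Theta:[0,3]\to[0,3]$ form a family definable in the real exponential field. By (F3), the set $\{F_\Theta'>0\}$ has at most $C$ components. So $F_\Theta$ has total variation at most $C$.

If $x_0\ge\delta$, then $W_1^-$ is a nondecreasing function of $R_1$. Hence $x_1$, as a function of $R_1$, also has variation at most $C$.

Order the scenarios by $R_1$, and let $e_1,\dots,e_K$ be the corresponding values of $R_2-\mu$. These are independent, centred and bounded. Summation by parts in (5.2) gives
$$
\widehat V_K(\xi,\Theta)\le\mu^2+\mu|\mathbb P_KR_1-\mu|+\frac CK\max_{j\le K}|e_1+\dots+e_j| .
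$$
The right side does not depend on $(\xi,\Theta)$. Hoeffding's maximal inequality completes the proof. ∎

Thus a policy can overfit only by keeping almost all its wealth in the risk-free asset during the first period. By Lemma 5.1, this reduces its true value.

### 5.3 A lookup table in the fee

Partition $[\mu-\frac12,\mu+\frac12]$ into $n$ equal intervals $J_1,\dots,J_n$. The *core* $J_i^\circ$ consists of the points of $J_i$ at distance at least $2\cdot16^{-n}$ from its endpoints. Its length is $1/n-4\cdot16^{-n}\ge3/(4n)$. With $G$ standard normal, define
$$
\varphi_i(y)=\mathbb P(y+16^{-n}G\in J_i),\qquad g_n(w,y)=\sum_{i=1}^n\cos(\pi4^{n+i}w)\,\varphi_i(y).
$$

**Lemma 5.3.** *We have $|g_n|\le1$, and the following hold.*

*(a) Let $I$ be a closed interval of length at least $2\cdot4^{-n}$. For every $b\in\{0,1\}^n$ there is $w_b\in I$ such that $(1-2b_i)\,g_n(w_b,y)\ge2/5$ for all $i$ and all $y\in J_i^\circ$.*

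*(b) If $17n\le\Lambda(B)<\infty$ and $\chi$ depends only on $w$, then*
$$
\|\chi\,(1+g_n)\|_{\mathbf D,2}\le2B^{1/4}\|\chi\|_{\mathbf D,1}.
$$

The proof is in Appendix A.

We say that $\eta$ *contains a table of order $n$ and amplitude $a\le1/4$* if there is a closed interval $I\subset[\frac12,1-a]$, of length at least $2\cdot4^{-n}$, on which
$$
\eta(w,y)=a(w)\big(1+g_n(w,y)\big),\qquad a/8\le a(w)\le a .
$$

**Lemma 5.4.** *Suppose that $\eta$ contains such a table, and let $L\ge1$, $\nu\ge2$ and $B\ge400/a$. Then $V_B\ge V^*-a$. Moreover, for every $b\in\{0,1\}^n$ there is $\Theta_b$ with $|\Theta_b|\le B$ such that, at $\xi=0$,*
$$
|\mathcal H-1-x_1(R_2-1)|\le3a,\qquad\text{and}\qquad |x_1-b_iw_b|\le3a\ \text{ whenever }R_1\in J_i^\circ . \tag{5.4}
$$

*Proof.* Put $A=80/a$ and $\varepsilon=e^{-A/2}$, so that $\varepsilon\le1/A=a/80$. The map $\phi(u)=\sigma(A(2u-1))$ sends $[0,\frac14]$ into $[0,\varepsilon]$ and $[\frac34,1]$ into $[1-\varepsilon,1]$. We specify the first hidden layer, apply $\phi$ to each specified unit in every later hidden layer, and set unused weights to zero.

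*The withdrawal network.* Use the units $\sigma(A(m-\frac12))$ and $\sigma(A(m-\frac32))$. Their values $(u_1,u_2)$ in the last hidden layer are within $\varepsilon$ of $(0,0)$, $(1,0)$ and $(1,1)$ at $m=0,1,2$ respectively. Set
$$
z=c_0+A(2u_2-u_1),
$$
and choose $c_0$ so that $\sigma(z)=1-w_b$ at $m=0$. Since $a\le1-w_b\le\frac12$, we have $|c_0|\le\log(1/a)+3A\varepsilon\le A/4$. Hence $z\le-A/2$ at $m=1$ and $z\ge A/2$ at $m=2$. It follows that
$$
W_0^+=w_b,\qquad q_1\le\varepsilon W_1^-,\qquad W_2^+\le3\varepsilon .
$$

*The allocation network.* Put $\tau=w_b-a(w_b)$ and use the unit $\sigma(A(w-\tau+4(m-1)))$. Let $u$ be its value in the last hidden layer. Output the logits $(A(2u-1),0)$, so that the risky proportion is $\phi(u)$. All parameters of both networks have modulus at most $5A\le B$.

At $m=0$ the first-layer unit is below $\frac14$, so $x_0\le\varepsilon$. The first bound in (5.4) now follows from (5.3), since $\eta\le2a$. We also obtain
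$$
\big|W_1^+-\tau+a(w_b)g_n(w_b,R_1)\big|\le2\varepsilon\le a(w_b)/5 .
$$
For $R_1\in J_i^\circ$, Lemma 5.3(a) therefore gives
$$
(2b_i-1)(W_1^+-\tau)\ge a(w_b)/5\ge2/A .
$$
Since $\sigma(2)>\frac34$, the risky proportion at time $1$ is within $\varepsilon$ of $b_i$. Together with $|W_1^+-w_b|\le2a+2\varepsilon$, this proves the second bound.

*The bound on $V_B$.* Use instead $z=A(2u_2-1)$ and the constant logits $(A,0)$. Every withdrawn or invested proportion is within $\varepsilon$ of that of the optimal policy, and the fee is at most $\varepsilon$ by (5.1). By (5.3), the value at $\xi=0$ is at least $\mu^2-10\varepsilon\ge\mu^2-a$. ∎

### 5.4 Overvaluation and regret

**Lemma 5.5.** *Let $n\le K$, $0<r\le\sqrt{n/K}$ and $\mu=1+r/400$. Suppose that $\eta$ contains a table of order $n$ and amplitude $a\le r/4000$. Let $L\ge1$, $\nu\ge2$ and $400/a\le B\le\infty$. Outside an event of probability at most $Ce^{-Kr^2/C}$:*

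*(a) $\widehat V_{K,B}\ge V^*+r/60$;*

*(b) if also $|\partial_y\eta|\le\frac12$, every $(r/100)$-maximizer has regret at least $r/1000$.*

*Proof.* Let $e_k=R_2^{(k)}-\mu$, and put
$$
Z_i=\sum_{k:\,R_1^{(k)}\in J_i^\circ}e_k,\qquad b_i=\mathbf 1_{\{Z_i>0\}} .
$$
Let $\mathcal N$ be the set of scenarios whose first return lies in no core. By (5.4), $\mu\ge1$ and $w_b\ge\frac12$,
$$
\widehat V_K(0,\Theta_b)\ge1+\frac1{2K}\sum_{i=1}^nZ_i^++\frac1K\sum_{k\in\mathcal N}x_1^{(k)}e_k-5a. \tag{5.5}
$$

*The first sum.* Let $\kappa=K|J_i^\circ|\ge3K/(4n)\ge3/4$. Then
$$
\mathbb EZ_i^2=\frac{\kappa}{12},\qquad \mathbb EZ_i^4\le\frac{\kappa}{80}+3\Big(\frac{\kappa}{12}\Big)^2\le6(\mathbb EZ_i^2)^2 .
$$
By symmetry and Hölder's inequality,
$$
\mathbb EZ_i^+=\tfrac12\mathbb E|Z_i|\ge\tfrac12\sqrt{\mathbb EZ_i^2/6}\ge\tfrac1{20}\sqrt{K/n}.
$$
So the second term of (5.5) has mean at least $r/40$. Changing one scenario changes $\sum_iZ_i^+$ by at most $1$. By the bounded differences inequality, this term is at least $r/40-r/2000$ outside an event of the stated size.

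*The second sum.* Condition on all first returns and on $(e_k)_{k\notin\mathcal N}$. This fixes $b$ and every $x_1^{(k)}$, while the remaining $e_k$ stay independent and centred. By Hoeffding's inequality, the third term of (5.5) is at least $-r/2000$ outside an event of the stated size.

Since $\mu^2\le1+r/190$, we conclude that
$$
\widehat V_{K,B}-\mu^2\ge r\Big(\frac1{40}-\frac1{1000}-\frac1{800}-\frac1{190}\Big)\ge\frac r{60}.
$$

For (b), an $(r/100)$-maximizer has empirical objective at least $\mu^2+r/150$. Lemma 5.2 with $u=r/200$ forces $x_0<\frac12$. By Lemma 5.1, its true value is at most $\mu^2-r/800$. Finally, $V_B\ge\mu^2-r/4000$ by Lemma 5.4. ∎

**Theorem 5.6 (Matching lower bound).** *Let $L\ge1$, $\nu\ge2$ and $c=1/6000$. There is $K_0=K_0(L,\nu)$ with the following property. Let $\mathbf D$ be any regularity sequence, and suppose that $K\le B\le\infty$ and $\min\{K,\Lambda(B)\}\ge K_0$. Then there is a $(\mathbf D,100)$-regular decumulation problem for which, with probability at least $0.99$,*

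- *$\widehat V_{K,B}\ge V^*+c\,r_{K,B}$, and*
- *every $(c\,r_{K,B})$-maximizer has regret at least $c\,r_{K,B}$.*

By (2.1), the hypothesis holds for all sufficiently large $K$ and all $B\ge K$. In view of (3.1), Theorem 4.3 is therefore sharp for estimation error, overvaluation and regret alike.

*Proof.* If $B<\infty$, let $B'=B$. Otherwise choose a finite $B'\ge K$ with $\Lambda(B')\ge17K$. Set
$$
n=\min\{K,\lfloor\Lambda(B')/17\rfloor\},\qquad r=\sqrt{n/K},\qquad \mu=1+r/400,\qquad a=(B')^{-1/2},
$$
and take
$$
\eta(w,y)=a\,w(1-w)\big(1+g_n(w,y)\big).
$$
For large $K_0$ we have $n\ge K_0/34$ and $r\ge r_{K,B}/6$. The fee satisfies (5.1) and contains a table on $[\frac12,\frac34]$.

Since $\|w(1-w)\|_{\mathbf D,1}\le12$ on $(-1,4)$, Lemma 5.3(b) gives $\|\eta\|_{\mathbf D,2}\le24(B')^{-1/4}\le\frac14$. In particular, $|\partial_y\eta|\le\frac12$.

Also $a\le K^{-1/2}=r/\sqrt n\le r/4000$ and $B\ge400/a$. Lemma 5.5 applies, with exceptional probability $Ce^{-n/C}\le0.01$. ∎

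### 5.5 Inconsistency for one fixed problem

The problem in Theorem 5.6 depends on $K$ and $B$. Outside the quasianalytic classes, a single fee can contain infinitely many tables.

Suppose that $\mathbf D$ is not quasianalytic. For each $j\ge1$ there is a smooth $\chi_j:\mathbb R\to[0,1]$ with $\|\chi_j\|_{\mathbf D,1}<\infty$ that is supported in $(1-2^{-j},1-2^{-j-1})$ and equals $1$ on a closed interval $I_j$ of positive length (Appendix B). Consider
$$
\eta(w,y)=\sum_{j\ge1}a_j\chi_j(w)\big(1+g_{n_j}(w,y)\big),\qquad 0<a_j\le2^{-j-2},\qquad |I_j|\ge2\cdot4^{-n_j}. \tag{5.6}
$$
The supports are disjoint. So $\eta$ is continuous, satisfies (5.1), and contains a table of order $n_j$ and amplitude $a_j$ for every $j$.

**Theorem 5.7 (Unrestricted weights).** *Let $\mu=1.05$ and $0<\delta\le\frac12$, and let $\mathbf D$ be non-quasianalytic. There is a fee with $\|\eta\|_{\mathbf D,2}\le\delta/2$ such that, for all $L\ge1$ and $\nu\ge2$:*

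*(a) $V_\infty=V^*=1.1025$.*

*(b) Almost surely, $\widehat V_{K,\infty}\ge\mathbb P_K\max\{R_2,1\}$ for every $K$. Hence $\liminf_K\widehat V_{K,\infty}\ge1.15125$.*

*(c) Almost surely, for all large $K$, every $(\xi,\Theta)$ with $\widehat V_K(\xi,\Theta)\ge1.11$ has $V(\xi,\Theta)\le1.05+0.0525\,\delta$.*

*Proof.* In (5.6), choose $n_j$ strictly increasing. Each $\chi_j(1+g_{n_j})$ has finite norm by Lemma 5.3(b), because $\Lambda(B)\to\infty$. Choose the $a_j$ so small that $\|\eta\|_{\mathbf D,2}\le\delta/2$. Part (a) follows from Lemmas 5.1 and 5.4, since $a_j\to0$.

For (b), fix $K$. The first returns are almost surely distinct, and $\sum_j4n_j16^{-n_j}<\infty$. By the Borel–Cantelli lemma, for all large $j$ they lie in distinct cores of order $n_j$. Set $b_i=1$ exactly when the $i$-th core contains a scenario with $R_2>1$. Then (5.4) gives
$$
\widehat V_K(0,\Theta_b)\ge1+(1-2^{-j})\,\mathbb P_K(R_2-1)^+-5a_j .
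$$
Let $j\to\infty$. The limit in $K$ follows from $\mathbb E\max\{R_2,1\}=1+0.55^2/2$.

For (c), note that $|\partial_y\eta|\le\delta$. By Lemma 5.2 and the Borel–Cantelli lemma, every such pair eventually has $x_0<\delta$. Apply Lemma 5.1. ∎

Taking a Gevrey sequence makes the fee arbitrarily small in $C^\infty$. In sample, a network with two hidden units then earns as much as an investor who knows the second return in advance.

The gap in [3, Lemma 4.6] is the inference of a uniform law from boundedness and a fixed architecture. Their null-discontinuity condition (R4) does not help, because it concerns only the optimal policy. The policies $\Theta_b$ place their switching threshold exactly where wealth concentrates.

### 5.6 The exact condition on the weights

Call a sequence $B_K\in[3,\infty]$ *safe* for a family of problems if $\mathcal E_{K,B_K}\to0$ in probability for every problem in the family and every fixed architecture.

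**Theorem 5.8.** *The sequence $(B_K)$ is safe for the problems of class $\mathbf D$ if and only if $\mathbf D$ is quasianalytic or $\Lambda(B_K)=o(K)$.*

*If it is not safe, there are a decumulation problem of class $\mathbf D$, a constant $c>0$ and a subsequence of sample sizes with the following property. For every $L\ge1$ and $\nu\ge2$, with probability tending to one along the subsequence, $\widehat V_{K,B_K}\ge V^*+c$ and every $c$-maximizer has regret at least $c$.*

*Proof.* Sufficiency is Theorem 4.4. Suppose that both conditions fail. Then there is $\lambda\in(0,1]$ such that, for infinitely many $K$, some finite $B'_K\le B_K$ satisfies $\Lambda(B'_K)\ge\lambda K$. By (2.1), $B_K'\to\infty$ along these $K$.

Put $r=\sqrt{\lambda/34}$ and $\mu=1+r/400$. Among these sample sizes choose $K_1<K_2<\cdots$, and set
$$
n_j=\lfloor\lambda K_j/17\rfloor,\qquad a_j=(B'_{K_j})^{-1/2}.
$$
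Take each $K_j$ so large that the conditions in (5.6) hold and
$$
n_j\ge r^2K_j,\qquad a_j\le r/4000,\qquad B'_{K_j}\ge400/a_j,\qquad 2(B'_{K_j})^{-1/4}\|\chi_j\|_{\mathbf D,1}\le2^{-j-2}.
$$
By Lemma 5.3(b), the fee (5.6) has $\|\eta\|_{\mathbf D,2}\le\frac14$. Lemma 5.5, applied to the $j$-th table with $K=K_j$, gives the conclusion with $c=r/1000$. ∎

**Corollary 5.9.** *For each family below, the stated condition is necessary and sufficient for $(B_K)$ to be safe. In the differentiable cases, the derivatives of the update maps are assumed bounded.*

| Dynamics | Condition |
|---|---|
| continuous | $B_K=O(1)$ |
| $C^\ell$, $1\le\ell<\infty$ | $\log B_K=o(K)$ |
| $C^\infty$ | $\log B_K=O(K)$ |
| Gevrey of order $s>1$ | $\log\log B_K=o(K)$ |
| analytic, or any quasianalytic class | none |

The proof is in Appendix C.

If $(B_K)$ is safe and $B_K\to\infty$, then $\widehat V_{K,B_K}\to V_\infty$ in probability. Combined with the approximation result [3, Theorem 4.5], this restores the convergence sought in [3] for problems satisfying both their assumptions and ours.

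## 6 Conclusion and future work

For a fixed horizon and architecture, with bounded state and noise, the function $\Lambda$ measures the statistical cost of large weights. It gives the worst-case rate for Lipschitz criteria. Outside the quasianalytic classes, it also decides whether a uniform law holds for every problem. For analytic dynamics, sharp threshold policies are inexpensive, since weights of size $B$ cost only $\log\log B$. With no weight bound, each analytic problem still obeys a uniform law, but no rate holds uniformly over the regular analytic problems.

Our lower bounds concern global near-maximizers of the empirical objective. They do not assert that gradient methods find these policies, and they do not contradict the experiments in [3], which use a model without a fee. We have not optimized the constants or their dependence on the horizon and architecture. Determining that dependence jointly with $B$ is a natural next step.

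## Appendix A Proof of Lemma 5.3

The bound $|g_n|\le1$ follows from $\varphi_i\ge0$ and $\sum_i\varphi_i\le1$.

(a) Choose a multiple $w_*$ of $4^{-n}$ with $[w_*,w_*+4^{-n}]\subset I$, and put
$$
w_b=w_*+\sum_{i=1}^nb_i4^{-n-i}.
$$
Modulo $2$, the number $4^{n+i}w_b$ lies in $[b_i,b_i+\frac13]$. Thus $(1-2b_i)\cos(\pi4^{n+i}w_b)\ge\frac12$. For $y\in J_i^\circ$ we have $\varphi_i(y)\ge\mathbb P(|G|\le2)\ge0.95$. Consequently
$$
(1-2b_i)\,g_n(w_b,y)\ge0.475-0.05>\tfrac25 .
$$

(b) The function $\partial_w^jg_n(w,\cdot)$ is a step function bounded by $(\pi16^n)^j$, convolved with a Gaussian density of standard deviation $16^{-n}$. The $l$-th derivative of that density has $L^1$ norm
$$
16^{nl}\,\mathbb E|\mathrm{He}_l(G)|\le16^{nl}\sqrt{l!},
$$
where $\mathrm{He}_l$ is the Hermite polynomial. Since $64\le e^{17/4}$, for $|\alpha|=k\ge1$ we get
$$
|\partial^\alpha g_n|\le64^{nk}\sqrt{k!}\le e^{k\Lambda(B)/4}D_k^{1/2}\le B^{1/4}D_k .
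$$
Hence $\|1+g_n\|_{\mathbf D,1}\le2B^{1/4}$. Leibniz's rule and $D_iD_{k-i}\le D_k$ give the claim. ∎

## Appendix B The cutoff functions

This is the classical construction [9, Section 1.3]. If some $D_k$ is infinite, any smooth cutoff will do.

Otherwise put $\lambda_k=\min\{\lambda,1/(k\rho_k)\}$. Since $\mathbf D$ is not quasianalytic, $\sum_k\lambda_k\to0$ as $\lambda\to0$. Convolve the indicator of the middle third of the given interval with the uniform densities on $[-\lambda_k,\lambda_k]$, for all $k\ge1$. For small $\lambda$, the result $\chi$ is supported in the given interval and equals $1$ on a subinterval.

Placing one derivative on each of the first $k$ densities gives $|\chi^{(k)}|\le(\lambda_1\cdots\lambda_k)^{-1}$. Only finitely many $\lambda_k$ differ from $1/(k\rho_k)$, so this is at most a constant times $D_k$. ∎

## Appendix C Proof of Corollary 5.9

The $C^\ell$, Gevrey and quasianalytic cases follow from Theorem 5.8 and the table in Section 2.2.

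*Smooth dynamics.* Suppose that $\log B_K\le\lambda K$ for large $K$. Any smooth problem with bounded derivatives is of class $\mathbf D$ for some sequence with all $D_k$ finite. Then $\limsup_K\Lambda(B_K)/K\le\lambda/k$ for every $k$, so Theorem 4.4 applies.

Conversely, suppose that $(\log B_{K_j})/K_j\to\infty$ along a subsequence. We may assume that this ratio is always at least $1$. The number $\sup_je^{kK_j}/B_{K_j}$ is finite for each $k$, and at most $1$ for $k=1$. Choose finite increasing $\rho_k\ge k$, with $\rho_1=1$, so that $D_k$ dominates these numbers. Then $\mathbf D$ is not quasianalytic and $\Lambda(B_{K_j})\ge K_j$. Theorem 5.8 supplies a smooth problem for which $(B_K)$ is not safe.

*Continuous dynamics.* If $B_K=O(1)$, both terms of (4.1) involve continuous integrands indexed by a compact set. The uniform law for such families [10] applies, after reducing to Lipschitz $\mathcal H$ and $\Psi$ as in Theorem 4.4.

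Otherwise put $a_j=2^{-j}/4000$, and use any smooth cutoffs in (5.6). Choose $K_j$ increasing so fast that $B_{K_j}\ge400/a_j$ and $|I_j|\ge2\cdot4^{-K_j}$. Take $n_j=K_j$ and $\mu=1+1/400$. The fee is continuous, and Lemma 5.5(a) with $r=1$ shows that $(B_K)$ is not safe. ∎
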